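# 最小コスト木状被覆の2倍近似：短い証明

Claude

*Autonomous unpublished manuscript*

概要：非負の辺コストをもつ連結無向グラフでは、最小全域木から葉をいくつか除くと、コストが最適値の2倍以下の木状被覆が得られる（藤戸）。より単純なアルゴリズムを用いて、この事実に線形計画法を使わない短い証明を与える。

# Trimming an MST in one pass: A short proof of the 2-approximation for minimum cost tree cover

**Abstract:** A *tree cover* of a connected undirected graph is a subtree whose vertices meet every edge. Fujito proved that, for nonnegative edge costs, a tree cover of at most twice the minimum cost can be found by deleting leaves of a minimum spanning tree (MST). His proof splits the costs into layers, finds a matching in a contracted tree for each layer, and builds a dual solution of a cut relaxation.

We give a short proof with a simpler algorithm. Weight each vertex by the cost of its parent edge in the MST, run the Bar-Yehuda–Even vertex cover procedure once, starting with the tree edges from the root down, and delete the leaves it does not select. The analysis is one chain of inequalities and uses no layers, contractions or linear programs. Two short supplements recover the guarantee for Fujito's original algorithm and his results on the relaxation.

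## 1 Introduction

Let $G=(V,E)$ be a connected simple undirected graph with at least one edge, and let each edge $e$ have a cost $l_e\ge 0$. A *vertex cover* is a set of vertices meeting every edge, and a *tree cover* is a subtree of $G$ whose vertex set is a vertex cover.[^1] The *minimum cost tree cover* problem asks for a cheapest one. With unit costs it amounts to the *NP*-hard connected vertex cover problem.

Arkin, Halldórsson and Hassin [1] posed the problem and obtained the ratio 3.55 for general costs. For unit costs, the ratio 2 already follows from Savage's analysis of depth-first search trees [12]. Fujito [5] and Könemann, Konjevod, Parekh and Sinha [9] reached the ratio 3 by linear programming, and Nguyen [10] obtained 2 for metric costs. The ratio 2 for arbitrary nonnegative costs is due to Fujito [6], whose algorithm TC deletes selected leaves of an MST. More recently, Gaur, Gorain, Patra and Singh [8] combined such pruning with LP rounding for the related forest cover problem.

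This paper gives a simpler proof of Fujito's theorem, in both its rooted and unrooted forms (Theorem 4). The algorithm needs only linear time beyond the MST computation, and the proof rests on three elementary lemmas. We then show that the same analysis applies to TC itself (Theorem 5) and yields both corollaries of [6]. Theorem 4 does not depend on these supplements.

[^1]: A single vertex counts as a tree. This matters only if $G$ is a star, where the problem is trivial under either convention.

### 1.1 Rooted Formulation

Fix a root $r\in V$. An *$r$-tree cover* is a tree cover containing $r$. Every tree cover contains an end of any given edge, so the unrooted problem reduces to two rooted ones.

Let $T$ be any MST of $G$, rooted at $r$. A vertex other than $r$ is *internal* if it has a child in $T$, and a *leaf* otherwise. For $v\ne r$ define

$$
\begin{aligned}
w(v)&=\text{the cost of the edge from $v$ to its parent in $T$},\\
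m(v)&=\text{the least cost of an edge of $G$ incident to $v$},
\end{aligned}
$$

and put $w(r)=m(r)=0$. Thus $0\le m\le w$. For a function $f$ on vertices or edges, $f(X)$ denotes its sum over $X$. A subtree of $T$ with vertex set $K\ni r$ costs exactly $w(K)$. In particular, $l(T)=w(V)$.

### 1.2 Cost Layering vs. Direct Comparison

The proof in [6] bounds the optimum from below by a packing of directed cuts. The packing is assembled from a sequence of contracted trees, one for each distinct cost in $T$. One then checks that it overloads no arc and that it pays half the cost of every retained edge.

We compare $T$ directly with an optimal tree cover. Attaching each missing vertex $v$ to that cover, at cost $m(v)$, produces a spanning tree, which cannot be cheaper than $T$. It is therefore enough to charge a wrongly retained vertex $m(v)$ instead of $w(v)$. One run of a standard vertex cover procedure supplies these smaller charges, provided the edges are scanned in the right order.

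Several ingredients are borrowed. Trimming an MST according to residual costs on its leaves, and trying two roots, are taken from [6]. The vertex cover procedure and its charging argument are due to Bar-Yehuda and Even [2]. Our top-down scan is a weighted form of the parent–child matchings used in [12, 6]. Weighted vertex cover was already a subroutine for tree cover in [1]. What we add is the single scan with weights $w$ and its analysis through Lemmas 1–3.

## 2 Algorithm

Algorithm TRIM (Fig. 1) maintains a *residual* $\rho(v)$ at each vertex. Step 3 is the procedure of [2].

> 1. Compute an MST $T$, root it at $r$, and set $\rho(v)\leftarrow w(v)$ for all $v\in V$.
> 2. List the edges of $T$ by nondecreasing depth, followed by the other edges of $G$ in any order.
> 3. For each edge $e=\{u,v\}$ in this order do
>
>    3-1. Set $y_e\leftarrow\min\{\rho(u),\rho(v)\}$.
>
>    3-2. Decrease both $\rho(u)$ and $\rho(v)$ by $y_e$.
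> 4. Let $K\leftarrow V\setminus\{v : v\text{ is a leaf of }T\text{ and }\rho(v)>0\}$, and output the subtree $T[K]$.

Figure 1: Algorithm TRIM on input $(G,l,r)$

Residuals never increase and never become negative. Once an edge has been scanned, one of its ends has residual zero, and that end belongs to $K$. So $K$ is a vertex cover. Since only leaves are deleted, $T[K]$ is an $r$-tree cover, and its cost is $w(K)$. Apart from computing $T$, the algorithm takes $O(|E|)$ time.

## 3 Edge Packing and its Loads

For $y\in\mathbb R_{\ge0}^E$, the *load* of a vertex $v$ is $p(v)=\sum_{e\ni v}y_e$. We call $y$ a *packing* if $p(v)\le w(v)$ for all $v\in V$. A packing *supports* a set $K\subseteq V$ if $p(v)\ge m(v)$ for all $v\in K$.

**Lemma 1.** *The vector $y$ computed by TRIM is a packing that supports $K$.*

*Proof.* At termination $p=w-\rho\le w$, so $y$ is a packing. If $v$ is the root or a leaf in $K$, then $p(v)=w(v)\ge m(v)$.

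Let $v$ be internal, with a child $u$. The edge $\{v,u\}$ is the first edge at $u$ to be scanned, so $\rho(u)=w(u)$ just before its scan. Either the scan leaves $\rho(v)=0$, and then $p(v)=w(v)$, or it sets $y_{\{v,u\}}=w(u)$, and then $p(v)\ge w(u)$. Both $w(v)$ and $w(u)$ are costs of edges incident to $v$, so $p(v)\ge m(v)$. □

## 4 Approximation Ratio

Let $T^*$ be a minimum cost $r$-tree cover, and let $C$ be its vertex set.

**Lemma 2.** *For every $X\subseteq V$, we have $w(X)\le l(T^*)+m(X\setminus C)$.*

*Proof.* A vertex outside $C$ has all its neighbors in $C$. Adding to $T^*$ a cheapest edge at each such vertex therefore gives a spanning tree. Since $T$ is an MST and $0\le m\le w$,

$$
w(V)\;\le\; l(T^*)+m(V\setminus C)\;\le\; l(T^*)+m(X\setminus C)+w(V\setminus X).
$$

Subtract $w(V\setminus X)$. □

**Lemma 3.** *If a packing supports $K$, then $w(K)\le 2\,l(T^*)$.*

*Proof.* Every edge has at least as many ends in $C$ as outside $C$, so $p(K\setminus C)\le p(C)$. Hence

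$$
w(K)-l(T^*)\;\le\; m(K\setminus C)\;\le\; p(K\setminus C)\;\le\; p(C)\;\le\; w(C)\;\le\; l(T^*),
$$

where the first and last inequalities are Lemma 2 with $X=K$ and $X=C$. □

**Theorem 4.** *For every connected undirected graph with nonnegative edge costs and every root $r$, TRIM returns an $r$-tree cover of at most twice the minimum cost. Running it from both ends of any edge and keeping the cheaper output gives a 2-approximation for minimum cost tree cover. This takes one MST computation and $O(|E|)$ additional time.*

*Proof.* Feasibility and running time were shown in Section 2, and the two runs can share $T$. Lemmas 1 and 3 give the rooted bound. An optimal unrooted tree cover contains one of the two roots, which gives the unrooted bound. □

This completes the proof of the approximation result. The next two subsections recover the more specific statements of [6].

### 4.1 The Original Algorithm

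Theorem 6 of [6] is stated for algorithm TC, which in our notation works as follows. Let $t_0<\dots<t_{k-1}$ be the distinct edge costs in $T$, and put $\Delta_i=t_i-t_{i-1}$ with $t_{-1}=0$. Let $T_i$ be the rooted tree obtained from $T$ by contracting its edges of cost less than $t_i$. A node of $T_i$ is *special* if it contains two or more vertices.

For each $i$, TC chooses a matching $M_i$ in $T_i$ that avoids the root and the special nodes. The matching must cover each remaining node that has children but no special child. Each leaf $v$ of $T$ then receives the residual

$$
\rho(v)=w(v)-\sum_{i:\,M_i\text{ covers }v}\Delta_i .
$$

Finally, TC applies Steps 3-1 and 3-2 to the edges joining two leaves, and performs Step 4.

**Theorem 5.** *The rooted and unrooted ratios of Theorem 4 also hold for TC.*

*Proof.* TC deletes only leaves, and it keeps an end of every edge joining two leaves. So its output $T[K]$ is an $r$-tree cover. By Lemma 3 it suffices to find a packing that supports $K$.

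Enlarge each $M_i$ as follows. Suppose an internal vertex $v$ of $T$ is a nonspecial node of $T_i$ that $M_i$ does not cover. Then $v$ has a special child, and we add the edge of $T$ from $v$ to the top vertex of one such child. A special node has at most one parent and is avoided by $M_i$, so the result $M_i'$ is a matching in $T$. Put $y_e=\sum_{i:\,e\in M_i'}\Delta_i$.

A vertex $v$ covered by $M_i'$ is not $r$, and its parent edge is uncontracted in $T_i$, so $t_i\le w(v)$. Summing the $\Delta_i$ gives $p(v)\le w(v)$, so $y$ is a packing. Next let $v$ be internal, and let $t_j$ be the least cost of an edge of $T$ at $v$. Then $v$ is nonspecial in $T_0,\dots,T_j$ and is covered by all of $M_0',\dots,M_j'$. Hence $p(v)\ge t_j\ge m(v)$.

Both ends of every added edge are internal, so the residual that TC first assigns to a leaf $v$ is exactly $w(v)-p(v)$. Now add to $y$ the values that TC puts on the edges joining two leaves. The result is still a packing, and each retained leaf $v$ has load $w(v)\ge m(v)$. It therefore supports $K$. □

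### 4.2 The Bidirected Relaxation

Replace each edge by two opposite arcs of the same cost. Let $\mathcal D$ be the family of subsets of $V\setminus\{r\}$ that contain both ends of some edge, and let $\delta^-(S)$ be the set of arcs entering $S$. The relaxation studied in [6] and its dual are

$$
\begin{aligned}
\text{(P)}\quad&\min\Big\{\sum_a l_ax_a \;:\; x\ge0,\ \ x(\delta^-(S))\ge1\ \text{ for all } S\in\mathcal D\Big\},\\
\text{(D)}\quad&\max\Big\{\sum_{S\in\mathcal D} z_S \;:\; z\ge0,\ \sum_{S:\,a\in\delta^-(S)}z_S\le l_a\ \text{ for all arcs } a\Big\}.
\end{aligned}
$$

An $r$-tree cover meets every $S\in\mathcal D$, so directing it away from $r$ gives an integral solution of (P). To obtain a solution of (D), we combine our packing with the classical cut packing for arborescences [3, 4].

**Lemma 6.** *From a packing $y$ that supports $K$, one can compute in polynomial time a feasible solution $z$ of (D) of value at least $w(K)/2$. It is integral if $l$ and $y$ are.*

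*Proof.* Visit each vertex $v$ once. If its current load exceeds $m(v)$, lower the values on its edges, one edge at a time, until the load is $m(v)$. The resulting $y'\ge0$ has loads at most $m$, so it vanishes on the edges at $r$. With $p$ still denoting the loads of $y$,

$$
y'(E)\ge y(E)-\sum_{v\in V}\max\{p(v)-m(v),0\}.
$$

For $t\ge0$ let $G_t=(V,\{e:l_e\le t\})$. For $S\in\mathcal D$, let $z_S$ be the length of the interval of values $t$ for which $S$ is a component of $G_t$. Add $y'_S$ to $z_S$ if $S$ is an edge. Since $G_t$ changes only at edge costs, the claims about time and integrality hold.

For feasibility, consider an arc $(u,v)$. We may assume $v\neq r$. The values $y'$ contribute at most $m(v)$ to its constraint. The component of $v$ in $G_t$ can lie in $\mathcal D$ and omit $u$ only when $m(v)\le t<l_{\{u,v\}}$. So the components contribute at most $l_{\{u,v\}}-m(v)$, and the constraint holds.

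Since $T$ is an MST, its edges of cost at most $t$ span every component of $G_t$. The number of components avoiding $r$ is thus the number of edges of $T$ of cost greater than $t$, whose integral over $t$ is $w(V)$. All these components lie in $\mathcal D$ except the singletons, which account for $m(V)$. Consequently

$$
\sum_S z_S\;=\;y'(E)+w(V)-m(V)\;\ge\; y(E)+\sum_{v\in V}\big(w(v)-\max\{p(v),m(v)\}\big).
$$

Each term of the last sum is nonnegative, and equals $w(v)-p(v)$ when $v\in K$. Also $y(E)=p(V)/2\ge p(K)/2$. The value is therefore at least $w(K)-p(K)/2\ge w(K)/2$. □

The following are Corollaries 7 and 8 of [6]. The lower bound in the first is due to [9].

**Corollary 7.** *Over bidirected graphs with symmetric nonnegative costs, the integrality gap of (P) is 2.*

*Proof.* Lemmas 1 and 6 and weak duality give the upper bound. For the lower bound, take the complete graph on $n$ vertices with unit costs. An integral solution leaves at most one vertex unreachable from $r$, so it costs at least $n-2$. Putting $1/2$ on each arc leaving $r$ is feasible and costs $(n-1)/2$. The ratio tends to 2. □

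**Corollary 8.** *If these costs are also integers, an integral solution of (D) with at least half the optimal value can be computed in polynomial time.*

*Proof.* TRIM then produces an integral $y$, and $w(K)$ is at least the optimum of (D) by weak duality. Apply Lemmas 1 and 6. □

## 5 Final Remarks

The scanning order cannot be arbitrary. Take the unit-cost edges $ra,ab,rc,rb,bc$ and the MST $T=\{ra,ab,rc\}$. The edge $rb$ alone is an optimal $r$-tree cover. TRIM deletes $c$ and pays 2, so its rooted bound is tight. Scanning $bc$ first would retain all of $T$ and pay 3.

A constant ratio below 2 for tree cover would give one for vertex cover (see [6]). Under the Unique Games Conjecture, achieving such a ratio is *NP*-hard [7], and a recent preprint [11] announces this hardness unconditionally. Neither result is used above.
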